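# The Message Complexity of Distributed Bandits with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that play a $K$-armed stochastic bandit for $T$ rounds, each with its own subset of arms and its own action rate. With free communication their total regret is essentially $O(H\log T)$, where $H=\sum_i1/\tilde\Delta_i$ counts each arm once, however many agents share it. Yang, Chen, Hajiesmaili, Lui and Towsley asked for the least communication that preserves such a bound. We show that the worst-case answer is $\Theta(M\log T/\log\log T)$ messages, provided that $M$ exceeds a fixed power of $\log T$ and $\log(MK)\le(\log T)^{1-\eta}$ for a fixed $\eta>0$. More generally, in the corresponding range, regret of order $\rho H$ costs $\Theta(M\log T/\log\rho)$ messages. The lower bound needs only two arms per agent, and allows messages of unlimited length sent at adaptively chosen times. The growth with $T$ is caused by heterogeneity. When $M\ge K$ synchronous agents share all arms, $O(M\log K)$ expected messages suffice for every horizon and arbitrarily small gaps, and we prove a matching lower bound.

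## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls arms with unknown mean rewards and pays regret for every suboptimal pull. An arm with gap $\Delta_i$ costs regret of order $\log T/\Delta_i$ [1, 12]. Agents that pool their observations can pay this cost once instead of once each. A central question in distributed bandits is how much communication this saving requires.

For homogeneous agents, which all have the same arms, the known upper bounds include $O(K^2M^2/\Delta^2)$ [16], $O(M\log T)$ [19], $O(KM\log\log T)$ [17] and $O(KM\log(1/\Delta))$ [21]. Here $\Delta$ is the smallest gap; see also the comparison in [21]. Each of these bounds grows with the horizon or with the inverse gap. To our knowledge, the best lower bound in terms of the number of agents is $\Omega(M)$ [19]. It has therefore been unclear whether an agent ever needs more than a constant number of messages on average.

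### 1.1 Communication among Heterogeneous Agents

Yang et al. [20] introduced a model in which each agent has a local set of arms, acts at its own rate, and competes with its best local arm. Let $\tilde\Delta_i$ be the smallest positive gap that arm $i$ has for any agent. Their algorithm CO-AAE has leading regret term $O(\sum_i\log T/\tilde\Delta_i)$ and leading communication term $O(M\sum_i\log T/\tilde\Delta_i^2)$. They left open the problem of attaining the lowest communication complexity together with regret independent of the number of agents. We answer this question for regret guarantees that hold uniformly over instances, as theirs does.

### 1.2 Motivating Example

Suppose that each of many stores chooses between a local advertisement and a national one. If the national advertisement is worse in most stores, each store can afford to try it only rarely. A store then measures its local advertisement itself, but relies on the others for the value of the national one.

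While the two values agree to the current precision, the store cannot settle on either. Each time the precision improves substantially, two new estimates held in different places must be compared. This forces a message at every scale.

With identical arm sets, every agent sees the same gaps. A small sample of agents can then do the checking for everyone.

### 1.3 Contributions

The table gives the worst-case expected number of messages needed for centralized-order regret. Section 4 states the parameter ranges.

| Agents | Earlier upper bounds | This paper |
|---|---|---|
| Heterogeneous | $O(M\sum_i\log T/\tilde\Delta_i^2)$ [20] | $\Theta(M\log T/\log\log T)$ |
| Homogeneous, $K\le M$ | $O(M\log T)$ [19], $O(KM\log(1/\Delta))$ [21] | $\Theta(M\log K)$ |

First, we prove that with heterogeneous agents, regret $\rho(H+M)$ requires $\Omega(M\log(1/\Delta)/\log\rho)$ messages on some instance whose gaps are at least $\Delta$. Hence the communication per agent cannot be bounded by a constant, even with two arms per agent.

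Second, we give an algorithm, CO-PLAN, that attains the resulting worst-case trade-off for arbitrary local sets and action rates.

Third, we treat homogeneous agents. Our algorithm CO-DUEL uses $O(M\log K)$ short messages, with no dependence on the horizon or the gaps. We show that the factor $\log K$ is necessary.

The closest lower bounds concern rounds. Gao et al. [8] bound the number of batches, and Karpov and Zhang [11] bound the number of communication rounds for locally adaptive agents. Such bounds cannot be multiplied by $M$ to give message bounds. The hard instances of [11] are homogeneous with two arms, and on them CO-DUEL sends only $O(M)$ messages. Liu et al. [14] show that one communication round suffices for homogeneous agents when the instance and $M$ are fixed and $T\to\infty$. That guarantee is not uniform over instances. For overlapping arm sets, Chen et al. [5] adapt communication to the agents' activity, and [2, 3, 18] study finer questions about regret when observations are shared.

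We borrow several ideas. Geometric time grids are standard in batched bandits [7, 8], and guessing from a rough estimate before verifying it appears in [10]. Locally triggered communication is used in distributed monitoring [6] and in [21]. Dividing the surviving arms among agents is from [19], and random pivots are from Hoare [9]. Our main lower bound combines moment matching [4, 13] with the cut-and-paste argument of communication complexity [22].

## 2 Model and Preliminaries

### 2.1 System Model

There are $M$ agents, $K$ arms and a known horizon $T$, all at least $2$. Agent $j$ has a local set $\mathcal K_j$ of $K_j$ arms. It pulls one of them in every round that is a multiple of an integer $\omega_j\le T$, so it makes $N_j=\lfloor T/\omega_j\rfloor$ pulls. The sets and rates form the *system*, which is known to all agents. The system is *synchronous* if every $\omega_j=1$. It is *homogeneous* if, in addition, every agent has all arms.

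An *instance* gives each arm $i$ a mean $\mu(i)$. Every pull returns an independent Bernoulli reward with that mean.

After the pulls of each round there is a fixed finite number of communication steps. A *message* goes from one agent to one other agent. An agent's decisions may depend on the clock, a shared random seed, its own rewards, and the messages it has received. In particular, silence and timing may carry information.

As in [19, 21], messages have no delay. Our lower bounds therefore also hold with the delays allowed in [20].

### 2.2 Performance Metrics

Let $\Delta_{ji}=\max_{i'\in\mathcal K_j}\mu(i')-\mu(i)$. Let $R_t^j$ be the sum of the gaps of the arms pulled by agent $j$ in rounds $1,\dots,t$, and let $R_t=\sum_jR_t^j$.

We write $C_T$ for the number of messages. The lower bounds allow messages of any length. For the algorithms we also count *words* of $O(\log(MKT))$ bits.

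### 2.3 Additional Notation and Terminology

For an arm $i$ that is suboptimal for some agent, let $\tilde\Delta_i$ be the least positive value of $\Delta_{ji}$. Summing over these arms, put
$$H=\sum_i\frac1{\tilde\Delta_i},\qquad\text{and let}\qquad L=\log(MKT).$$

An algorithm is **$\rho$-efficient** on a system if
$$\mathbb E[R_T]\le\rho\,(H+M)$$
on every instance in which each agent has a unique optimal arm. Centralized-order regret corresponds to $\rho=\Theta(L)$. The allowance $\rho M$ strengthens our lower bounds, and our algorithms use less of it.

Logarithms are natural unless a base is shown. Hidden constants are absolute unless stated otherwise.

## 3 Algorithms

In both algorithms one agent also acts as the coordinator.

### 3.1 Confidence Widths

Both algorithms have a parameter $\rho\ge L$. We set $\gamma=C_0\rho$ for a sufficiently large absolute constant $C_0$, and define
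$$\mathrm{CI}(n)=\sqrt{\gamma/n}.$$
This width is valid except with probability polynomially small in $T$. The typical error of an empirical mean is much smaller. Both algorithms use the typical error to decide when to sample or communicate, and the full width to make irreversible decisions.

### 3.2 CO-PLAN: Cooperative Planned Exploration

Set
$$b=\max\Big\{2,\Big\lfloor\big(\rho/\log(MK\rho)\big)^{1/4}\Big\rfloor\Big\},\qquad\beta=4b.$$
Epoch $k\ge0$ consists of the rounds in $(b^{k-1},b^k]\cap[1,T]$. Agent $j$ has $w_j^k$ decision rounds in it. The agent is *live* in the epoch if $w_j^k\ge1$ and it has not retired.

Pulls are either *exploration* or *filler* pulls. Filler rewards are discarded. For each arm, the coordinator stores the number $n_i$ and the average $\hat\mu_i$ of its exploration rewards. For each agent it stores a resolution $\varepsilon_j$, initially $4\beta^2$, and gap estimates $g_{ji}$, initially $0$. These define the quotas
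$$a_{ji}=\max\{\varepsilon_j/\beta,\ g_{ji}\},\qquad q_{ji}=\lceil4\gamma/a_{ji}^2\rceil .$$

**Algorithm 1: one epoch of CO-PLAN**

1. **Plan.** Set $\bar n_i=n_i$. Visit the pairs $(j,i)$ with $j$ live and $i\in\mathcal K_j$ in nonincreasing order of $q_{ji}$. Assign to $j$ exactly $(q_{ji}-\bar n_i)_+$ exploration pulls of $i$, or all its unassigned rounds in the epoch if fewer remain. Add this number to $\bar n_i$.
2. **Fill.** For each live $j$, draw one of its pulls from the previous epoch uniformly at random, and let $i$ be its arm. If $g_{ji}\le\varepsilon_j/\beta^2$, the *home arm* of $j$ is $i$. Otherwise, or if $j$ has no previous pull, the home arm is any local arm with estimated gap $0$. The unassigned rounds of $j$ become filler pulls of its home arm.
3. **Execute.** Each live agent receives its plan in one message, executes it, and returns its exploration reward sums in one message. Update $n_i$ and $\hat\mu_i$.
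4. **Advance.** Each live $j$ with $n_i\ge q_{ji}$ for all $i\in\mathcal K_j$ *advances*. That is, set $\varepsilon_j\leftarrow\varepsilon_j/\beta$ and $g_{ji}\leftarrow\max_{i'\in\mathcal K_j}\hat\mu_{i'}-\hat\mu_i$.
5. **Audit.** For each agent $j$ that advanced, check that
$$\mathrm{CI}(n_i)\le\max\{\varepsilon_j,g_{ji}\}\quad\text{for all }i\in\mathcal K_j.\tag{1}$$
If a check fails, raise an *alarm*. All unretired agents are then told to run fresh, independent copies of UCB1 [1] until round $T$, and communication ends.
6. **Retire.** If $j$ advanced and exactly one arm has $g_{ji}\le\varepsilon_j$, tell $j$ to pull that arm forever.

**Remark 1.** Agents cannot idle. If they spent their spare rounds on their empirical best arms, many of them could pile onto one shared suboptimal arm. Step 2 prevents this. When the estimates are accurate, every suboptimal filler pull after an agent's first epoch descends from an earlier suboptimal pull, and can be charged to it.

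### 3.3 CO-DUEL: Cooperative Duels with a Random Reference Arm

This algorithm is for homogeneous systems with $K\le M$, and uses $\rho=L$. It maintains a set $S$ of surviving arms, initially all arms. Time is divided into phases $r=1,2,\dots$ with $\varepsilon_r=2^{-r}$. Consecutive phases are grouped into *stages*. The index $r$ is never reset.

**Algorithm 2: CO-DUEL**

1. **Start a stage.** Draw a reference arm $h$ uniformly from $S$, and set $m=\lfloor M/|S|\rfloor$. Give each $i\in S\setminus\{h\}$ a separate team of $m$ agents, whose first member is its captain. Agents outside the teams pull $h$. If $|S|=1$, communication ends here.
2. **Sample.** In phase $r$, each member of team $i$ pulls $i$ and $h$ alternately, $v=\lceil\gamma/(m\varepsilon_r^2)\rceil$ times each. It records its average reward from $i$ minus its average reward from $h$. Let $D_i(k)$ be the mean of the first $k$ members' records for this phase.
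3. **Check.** The captain collects the first $k_0=\lceil m/\rho\rceil$ records. While it has $k<m$ records and $|D_i(k)|\ge\varepsilon_r$, it requests the next one. If it reaches $k=m$ with $|D_i(m)|\ge\varepsilon_r$, it reports a *win* (positive sign) or a *loss* (negative sign). After a loss, $i$ leaves $S$, and its team is dissolved and told to pull $h$.
4. **Regroup.** Suppose some team has won, or $|S|$ is at most half its value at the start of the stage. Then the coordinator collects $D_i(m)$ for all $i\in S$, with $D_h(m)=0$. It removes every $i$ with $D_i(m)\le\max_{i'\in S}D_{i'}(m)-\varepsilon_r/2$, and phase $r+1$ opens a new stage. Otherwise phase $r+1$ continues the current stage.

## 4 Theoretical Results

Proofs are in Appendix A. Throughout, $c_0$ is a sufficiently large absolute constant.

### 4.1 An Overview of the Results

**Theorem 1 (Communication lower bound for heterogeneous agents).** Let $\rho\ge\log(2MT)$, $M\ge\rho^{c_0}$ and $1/T\le\Delta\le\rho^{-c_0}$. There is a synchronous system with $M$ agents and two arms per agent on which every $\rho$-efficient algorithm satisfies
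$$\mathbb E[C_T]=\Omega\Big(M\,\frac{\log(1/\Delta)}{\log\rho}\Big)$$
for some instance in which every agent's gap is at least $\Delta$.

Let $W$ be the total number of pulls that the agents make in their respective first nonempty epochs. Then $W=M$ in a synchronous system, and $W\le bM\le2\rho^{1/4}M$ in general.

**Theorem 2 (Expected regret of CO-PLAN).** For every system, every instance and every $\rho\ge L$,
$$\mathbb E[R_T]=O(\rho H+W).$$

Let $\Delta_j^{\min}$ be the difference between the two largest means in $\mathcal K_j$, with $\Delta_j^{\min}=1$ if $K_j=1$. We read $1/0$ as $\infty$.

**Theorem 3 (Communication complexity of CO-PLAN).** Every run uses $O(M(1+\log_bT))$ messages, containing $O((M+K)(1+\log_bT))$ words in total. Moreover,
$$\mathbb E[C_T]=O\Big(\sum_j\Big(1+\log_b\min\big\{N_j,\ \rho K_j/\Delta_j^{\min}\big\}\Big)\Big).$$

Define the *message complexity* of a system as the infimum, over $\rho$-efficient algorithms, of the supremum of $\mathbb E[C_T]$ over instances with unique local optima.

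**Corollary 1 (The optimal trade-off).** Fix $\eta\in(0,1)$. Suppose that $\rho\ge c_0L$, $\min\{M,T\}\ge\rho^{c_0}$, $K\ge2M$ and $\log(MK)\le\rho^{1-\eta}$. The largest message complexity of a system with $M$ agents and at most $K$ arms is
$$\Theta\Big(\frac{M\log T}{\log\rho}\Big),$$
with constants depending only on $\eta$. For $\rho=\Theta(\log T)$ this is $\Theta(M\log T/\log\log T)$.

The lower bound is Theorem 1 with $\Delta=1/T$. For the upper bound, run CO-PLAN with parameter $\rho/c_0$. It is $\rho$-efficient by Theorem 2, and $\log b=\Omega_\eta(\log\rho)$.

We next turn to homogeneous systems, where $H=\sum_{i:\Delta_i>0}1/\Delta_i$.

**Theorem 4 (Communication lower bound for homogeneous agents).** Let $\rho\ge2$, $M\ge\max\{K,\rho^{c_0}\}$ and $\log(T/M)\ge c_0\log K\cdot\log(\rho K)$. Every $\rho$-efficient algorithm for the homogeneous system has $\mathbb E[C_T]=\Omega(M\log K)$ on some instance with a unique best arm.

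**Theorem 5 (Regret and communication of CO-DUEL).** Consider a homogeneous system with $K\le M$. For every horizon and every instance with a unique best arm,
$$\mathbb E[R_T]=O(LH+M),\qquad\mathbb E[C_T]=O(M\log K).$$
Every message has $O(1)$ words.

### 4.2 Discussion

**The cost of heterogeneity.** Let $M$ be a sufficiently large fixed power of $\log T$, and ask for centralized-order regret. If all agents share $M$ arms, then $\Theta(\log\log T)$ messages per agent are necessary and sufficient. If each agent has only two arms, the worst case is $\Theta(\log T/\log\log T)$ messages per agent.

**Dependence on the gaps.** For local sets of bounded size, Theorems 1 and 3 also match at every gap scale. In the range of Corollary 1, instances with gaps at least $\Delta\in[1/T,\rho^{-c_0}]$ cost $\Theta(M\log(1/\Delta)/\log\rho)$ messages in the worst case.

**The regret benchmark.** An arm that is optimal for one agent can be explored for free on behalf of the others. On such instances $H\log T$ can exceed the asymptotically optimal regret [2, 18]. Our lower bounds apply to algorithms that exploit this, as long as they remain $\rho$-efficient. For CO-PLAN we claim only the benchmark $H$. We also bound only total regret, whereas [17, 21] bound each agent's regret as well.

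**The range of tightness.** The lower bounds need some condition that $M$ is large relative to $\rho$, because independent copies of UCB1 are $O(M\log T)$-efficient and send nothing. Our exponent $c_0$ is large and not optimized. If the condition $\log(MK)\le\rho^{1-\eta}$ is dropped, the bounds in Corollary 1 still match within a factor $O(\log\rho)$. If $K=O(M)$, the corollary holds for words as well as messages.

## 5 Conclusion

For large teams and long horizons, centralized-order regret costs $\Theta(M\log T/\log\log T)$ messages with heterogeneous agents and $\Theta(M\log K)$ messages with homogeneous agents. It remains to determine the message complexity of each individual system, to locate the team size at which the lower bounds begin, and to remove the factor $\log\log T$ between the bounds when $MK$ is polynomial in $T$.

## Appendix A Proofs

### A.1 Tools for the Lower Bounds

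**Lemma 1.** Let $\mu,\mu'$ be instances with all means in $[1/4,3/4]$. Let $Z\in[0,1]$ be determined by the seed and an adaptively chosen sequence of pulls. Suppose that the sum of $(\mu(i)-\mu'(i))^2$ over these pulls is always at most $A$. Then $|\mathbb E_\mu Z-\mathbb E_{\mu'}Z|\le2\sqrt A$.

*Proof.* In this range the Bernoulli divergence satisfies $\mathrm{KL}(p,q)\le\frac{16}3(p-q)^2$. Apply the chain rule for relative entropy and Pinsker's inequality. ∎

Draw the rewards in advance as a table indexed by agent, arm and round. Agent $j$ is *touched* in the window $(s,u]$ if it sends or receives a message in one of the rounds $s+1,\dots,u$. A message touches two agents. Hence, for any family of disjoint windows,
$$C_T\ge\tfrac12\,\#\{(j,\text{window}):j\text{ is touched in the window}\}.\tag{2}$$

The *$(j,s)$-cut run* uses the same seed and table as the true run, but discards every message to or from $j$ after round $s$. Strategies are extended arbitrarily to histories that cannot occur in true runs. The two runs coincide up to the first attempt to send such a message.

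### A.2 A Proof of Theorem 1

A $\rho$-efficient algorithm remains efficient when $\rho$ is increased. Replace $\rho$ by $\lceil\rho_0\rho\rceil$ for a large absolute constant $\rho_0$. Taking $c_0$ large, we may assume that $\rho$ is a sufficiently large integer and that
$$\rho\ge2\log(MT),\qquad M\ge m:=\rho^{24},\qquad\Delta\le\rho^{-240}.$$

**The system and the prior.** Partition the agents into groups of sizes between $m$ and $2m$. Each group has a *central* arm. Each agent has the central arm of its group and one *private* arm.

Under the prior $\pi$, each central mean $x$ is uniform on $[3/8,5/8]$. The private mean of agent $j$ is its central mean plus $\delta_j=\sigma_jy_j$. The sign $\sigma_j$ is $-1$ with probability $1/m$ and $+1$ otherwise. The gap $y_j$ has density $1/(\lambda y)$ on $[\Delta,1/16]$, where $\lambda=\log(1/(16\Delta))\le\rho$. All these variables are independent.

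For an integer $l\ge2$, put
$$u=\rho^{40l},\quad s=\rho^{-40}u,\quad N=\rho^{-16}u,\quad z=\rho^{-1}u^{-1/2},\quad\varepsilon=\rho^7u^{-1/2}.$$
Call $l$ *admissible* if $z\ge\sqrt\Delta$. There are at least $\frac1{80}\log_\rho(1/\Delta)$ admissible values, and their windows $(s,u]$ are disjoint. Fix one. Then
$$u\le1/\Delta\le T,\qquad2\rho^2\Delta\le z\le1/m,\qquad ms=N,\qquad N\varepsilon^2=\rho^{-2},\qquad z<\varepsilon\le\rho^{-33}.$$

**Step 1: a regret bound at time $u$.** Under $\pi$, the quantity $H$ is dominated by tiny gaps. We show that at time $u$ the algorithm cannot yet rely on their presence.

**Lemma 2.** Let $r_j=\mathbb E_\pi[\mathbf 1\{y_j>z\}R_u^j]$. Then $\sum_jr_j\le5\rho^4M/(mz)$.

*Proof.* Let $\nu$ be the restriction of the law of $y_j$ to $[\Delta,z]$. Gaussian quadrature [15, §3.4] gives a positive measure $\nu'$ on $\rho$ points of $[\Delta,z]$ that agrees with $\nu$ on all polynomials of degree at most $2\rho-1$.

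We first bound its smallest point $y_*$ from below. Let $Q$ be the polynomial of degree $\rho-1$ that equals $1$ at $y_*$ and vanishes at the other points. Let $A=\max_{[0,z]}Q^2$.

Expand $Q$ in the Legendre polynomials of $[0,z]$. The $k$th of these is bounded by $1$ and has squared norm $z/(2k+1)$. Since $\sum_{k<\rho}(2k+1)=\rho^2$, Cauchy–Schwarz gives $\int_0^zQ^2\ge Az/\rho^2$. Exactness of the quadrature now gives
$$y_*=\frac{\int yQ^2\,d\nu}{\int Q^2\,d\nu}\ge\frac1{\lambda A}\int_\Delta^zQ^2\,dy\ge\frac{z/\rho^2-\Delta}{\lambda}\ge\frac z{2\rho^3}.$$

Let $\pi'$ be the prior obtained by replacing $\nu$ with $\nu'$ for every agent. Only central arms and private arms with $\sigma_j=-1$ contribute to $H$. Their expected number is at most $2M/m$. Therefore
$$\mathbb E_{\pi'}[H]\le4\rho^3M/(mz).$$

We next compare the priors. The central means, the signs, and the values $y_j\mathbf 1\{y_j>z\}$ have the same joint law under both. Condition on them. The reward sequences of different agent–arm pairs are then independent. Their laws differ only for private arms with $y_j\le z$.

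Consider the first $u$ table entries $X_1,\dots,X_u$ of such an arm. Given $y$, their likelihood ratio with respect to $\mathrm{Bernoulli}(x)^{\otimes u}$ is
$$\prod_{t\le u}(1+\sigma y\xi_t)=\sum_k(\sigma y)^ke_k(\xi),\qquad\xi_t=\frac{X_t-x}{x(1-x)},$$
where $e_k$ is the $k$th elementary symmetric polynomial. Under the reference law, the $\xi_t$ are independent and centered, with variance at most $5$. Thus $\mathbb E|e_k|\le(\mathbb Ee_k^2)^{1/2}\le(5u)^{k/2}$.

Average over $y$ under the normalized measures $\nu$ and $\nu'$. The terms with $k<2\rho$ agree. Since $z\sqrt{5u}\le1/2$, the total variation distance between the two mixtures is at most
$$\tfrac12\sum_{k\ge2\rho}(z\sqrt{5u})^k\le4^{-\rho}.$$
Over all agents it is at most $M4^{-\rho}$.

The variable $\sum_j\mathbf 1\{y_j>z\}R_u^j$ lies in $[0,MT]$. It is determined by the conditioned variables, the seed, and the table up to round $u$. Using $\rho$-efficiency under $\pi'$,
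$$\sum_jr_j\le\rho\Big(\frac{4\rho^3M}{mz}+M\Big)+M^2T4^{-\rho}\le\frac{5\rho^4M}{mz}.\qquad∎$$

At least half of the agents therefore satisfy $r_j\le10\rho^4/(mz)$. Fix such an agent $j$. Let $Y$ be the number of its central pulls up to round $u$. Let $\mathbb P^\delta$ be the law obtained by setting $\delta_j=\delta$ and drawing all other parameters from $\pi$.

**Step 2: the agent uses the central arm rarely, unless that arm is better.** The event $\delta_j\in(z,2z]$ has probability at least $1/(2\rho)$. On it, $R_u^j\ge zY$. So some $\delta\in(z,2z]$ satisfies
$$\mathbb P^\delta(Y\ge N)\le\frac{2\rho r_j}{zN}\le\frac{20}\rho.$$
By Lemma 1, changing $\delta$ to $0$ changes this probability by at most $4z\sqrt u=4/\rho$. Thus
$$\mathbb P^0(Y\ge N)\le24/\rho.\tag{3}$$

The event $\delta_j\in[-2\varepsilon,-\varepsilon)$ has probability at least $1/(2m\rho)$. On it, $Y<N$ implies $R_u^j\ge\varepsilon u/2$. So some $y\in(\varepsilon,2\varepsilon]$ satisfies
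$$\mathbb P^{-y}(Y<N)\le\frac{4m\rho r_j}{\varepsilon u}\le\frac{40}\rho.\tag{4}$$

**Step 3: these two behaviors require a message.** Let $p$ be the probability under $\mathbb P^0$ that $j$ is touched in $(s,u]$. Define two events in the $(j,s)$-cut run:

- $U$: another agent attempts to send to $j$ in $(s,u]$.
- $V$: agent $j$ attempts to send in $(s,u]$, or makes at least $N$ central pulls by round $u$.

If $j$ is untouched in the true run, the two runs agree through round $u$. By (3),
$$\mathbb P^0(U)\le p,\qquad\mathbb P^0(V)\le p+24/\rho.$$

The event $U$ is determined by the seed, all pulls up to round $s$, and the later pulls of the other agents. These include at most $s$ pulls of the private arm of $j$. Lemma 1 gives
$$\mathbb P^{-y}(U)\le p+4\varepsilon\sqrt s=p+O(1/\rho).$$

For $V$ we use a different comparison. Take an instance drawn under $\mathbb P^{-y}$, with central mean $x$ in the group of $j$. Replace $x$ by $x-y$, set $\delta_j=0$, and keep every other offset. The private mean of $j$ is unchanged. Every other mean in its group decreases by $y$, and the other groups are unaffected. All means remain in $[1/4,3/4]$.

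The event $V$ is determined by the seed, all pulls up to round $s$, and the later pulls of $j$ before its $N$th central pull. At most $2ms+N=3N$ of these pulls have a changed mean. By Lemma 1, the probability of $V$ changes by at most $4\varepsilon\sqrt{3N}=O(1/\rho)$.

The modified experiment differs from $\mathbb P^0$ only in that one uniform central mean is shifted by $y$. This shift has total variation distance $4y=O(1/\rho)$. Hence
$$\mathbb P^{-y}(V)\le p+O(1/\rho).$$

Outside $U\cup V$, the true and cut runs agree through round $u$, and $Y<N$. So (4) gives $1-2p-O(1/\rho)\le40/\rho$. That is,
$$p\ge\tfrac12-O(1/\rho).$$

**Step 4: summing over windows.** By Lemma 1, for every $|\delta|\le z$, agent $j$ is touched in $(s,u]$ with $\mathbb P^\delta$-probability at least $p-2/\rho\ge1/3$. Also $\pi(y_j\le z)=\log(z/\Delta)/\lambda\ge1/2$.

Thus, in each admissible window, at least half of the agents are touched with probability at least $1/6$ under $\pi$. By (2),
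$$\mathbb E_\pi[C_T]\ge\frac M{24}\cdot\frac{\log_\rho(1/\Delta)}{80}.$$
Some instance in the support of $\pi$ has at least this expected cost. ∎

### A.3 A Proof of Theorem 2

Number the exploration pulls of each arm in the order in which they are assigned. Their rewards may be drawn in advance, independently of all other rewards and of the draws in Step 2. Let $\hat\mu(i,n)$ be the average of the first $n$ rewards of arm $i$ in this table. Consider the condition
$$|\hat\mu(i,n)-\mu(i)|\le\kappa\,\mathrm{CI}(n)\quad\text{for all }i\text{ and }1\le n\le MT.$$
Let $\mathcal G$ be this event with $\kappa=1/8$. Let $\mathcal E\subseteq\mathcal G$ be this event with $\kappa=1/(8\beta^2)$.

Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2MKTe^{-\gamma/32}$. Its maximal form, applied to each of the at most $3\rho$ dyadic ranges of $n$, gives $\mathbb P(\mathcal E^c)\le6K\rho\,e^{-\gamma/(64\beta^4)}$. Since $\log(MK\rho)\le2\rho$, we have $b^4\log(MK\rho)\le32\rho$. For large $C_0$ it follows that
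$$\mathbb P(\mathcal G^c)\le(MKT)^{-2},\qquad\mathbb P(\mathcal E^c)\le(MK\rho)^{-4},\qquad\gamma\ge\beta^4.\tag{5}$$
As $a_{ji}\le4\beta$, the last inequality also gives $q_{ji}\le8\gamma/a_{ji}^2$.

We need two facts about epochs. The numbers $t_k=\lfloor b^k/\omega_j\rfloor$ satisfy $bt_k\le t_{k+1}\le bt_k+b-1$. So the first nonempty epoch of agent $j$ contains at most $b$ pulls, and every epoch $k$ not truncated by $T$ has $w_j^k\ge(1-1/b)t_k$. Consequently,
$$w_j^{k+1}\le2b\,w_j^k\quad\text{whenever }w_j^k\ge1.\tag{6}$$
Also, the $n$th nonempty epoch of $j$ contains at least $b^{n-1}/2$ pulls, unless it is truncated.

**Lemma 3.** Initially, and after every epoch that ends without an alarm,
$$|g_{ji}-\Delta_{ji}|\le\max\{\varepsilon_j,g_{ji}\}\cdot\begin{cases}1/4&\text{on }\mathcal G,\\1/(4\beta^2)&\text{on }\mathcal E.\end{cases}$$
On $\mathcal G$, every retired agent plays an optimal arm. On $\mathcal E$, every optimal arm of $j$ has $g_{ji}\le\varepsilon_j/\beta^2$, and no alarm occurs.

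*Proof.* The inequalities hold initially because $\varepsilon_j=4\beta^2$. The quantities in them change only when $j$ advances.

Suppose $j$ advances and passes (1). Each local empirical mean then has error at most $\kappa\max\{\varepsilon_j,g_{ji}\}$. Let $\hat\mu^*$ be the largest of these means. Every local arm satisfies
$$\mu(i)\le\hat\mu^*-g_{ji}+\kappa(\varepsilon_j+g_{ji})\le\hat\mu^*+\kappa\varepsilon_j.$$
The empirical best arm has true mean at least $\hat\mu^*-\kappa\varepsilon_j$. So $\hat\mu^*$ is within $\kappa\varepsilon_j$ of the best local mean, and $|g_{ji}-\Delta_{ji}|\le2\kappa\max\{\varepsilon_j,g_{ji}\}$.

On $\mathcal G$, an arm with $g_{ji}>\varepsilon_j$ is therefore suboptimal, which proves the claim about retirement. Setting $\Delta_{ji}=0$ in the bound on $\mathcal E$ proves the claim about optimal arms.

Finally, suppose that $j$ advances on $\mathcal E$, and let $a_{ji}$ denote the values before it advances. Then $\mathrm{CI}(n_i)\le a_{ji}/2$ for all local arms. If $a_{ji}=\varepsilon_j/\beta$, which is the new resolution, then (1) holds for $i$.

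Otherwise $a_{ji}=g_{ji}$, and so $\Delta_{ji}\ge3a_{ji}/4$. An optimal arm $i^*$ has $a_{ji^*}=\varepsilon_j/\beta\le a_{ji}$. The new empirical means of $i$ and $i^*$ thus each have error at most $a_{ji}/16$. The new gap estimate of $i$ is at least $5a_{ji}/8\ge\mathrm{CI}(n_i)$, so (1) holds again. ∎

Write $\varepsilon_j^k$ for the resolution of $j$ at the start of epoch $k$.

**Lemma 4.** In every epoch before an alarm in which $j$ is live,
$$w_j^k(\varepsilon_j^k)^2\le\Lambda_j:=16b\beta^2\gamma K_j=O(\rho^2K_j).$$

*Proof.* In the first such epoch the left side is at most $16b\beta^4\le\Lambda_j$.

If $j$ has no filler pulls in epoch $k$, then $w_j^k\le\sum_iq_{ji}\le8\gamma\beta^2K_j/(\varepsilon_j^k)^2$. Now (6) gives the claim for $k+1$.

If $j$ has filler pulls, then Step 1 met all its quotas, so it advances. By (6), the left side is then multiplied by at most $2b/\beta^2<1$. ∎

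**Exploration regret.** Let $X$ be the sum, over all suboptimal exploration pulls, of the value of $a_{ji}$ when the pull was assigned. By Lemma 3, $\Delta_{ji}\le\chi a_{ji}$, with $\chi=5/4$ on $\mathcal E$ and $\chi=\beta$ on $\mathcal G$.

If the $n$th exploration pull of $i$ is assigned to $j$, then $n\le q_{ji}$. Hence $a_{ji}\le\sqrt{8\gamma/n}$. If the pull is suboptimal, this also gives $n\le8\chi^2\gamma/\tilde\Delta_i^2$. Summing over $n$ and $i$,
$$X\le16\chi\gamma H.\tag{7}$$
The exploration regret is at most $\chi X$.

**Filler regret on $\mathcal E$.** Condition on an exploration table in $\mathcal E$. This fixes all assignments, estimates and resolutions, since none depends on the home arms.

Fix an agent and drop its index. In epoch $k$, let $x^k$ be its number of suboptimal exploration pulls, and let $X^k\ge x^k\varepsilon^k/\beta$ be their contribution to $X$. Let $f^k$ be its expected number of suboptimal filler pulls, and put $F^k=f^k\varepsilon^k/\beta^2$. By Lemma 3, a home arm has gap at most $\frac54\varepsilon^k/\beta^2$. So the expected filler regret in the epoch is at most $\frac54F^k$.

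An optimal arm always passes the test in Step 2. The next home arm can therefore be suboptimal only if the drawn pull was suboptimal. This has probability $(x^k+f^k)/w^k$, so (6) gives
$$f^{k+1}\le2b(x^k+f^k).$$
We always have $\varepsilon^{k+1}\le\varepsilon^k$. If $f^k>0$, the agent advanced and $\varepsilon^{k+1}=\varepsilon^k/\beta$. Therefore
$$F^{k+1}\le\frac{2b}\beta(X^k+F^k)=\frac{X^k+F^k}2.$$

In the agent's first live epoch, $F^k\le4w^k$. Summing over epochs and agents gives $\sum F\le X+8W$. With (7), the conditional expected regret on $\mathcal E$ is at most
$$\tfrac54(2X+8W)\le50\gamma H+10W.$$

**The other events.** Condition on a table in $\mathcal G\setminus\mathcal E$. By (7), the exploration regret is $O(\rho^2H)$.

A suboptimal home arm of $j$ has gap between $1/H$ and $\varepsilon_j$. By Lemma 4, the filler regret of $j$ in one epoch is at most $\Lambda_j/\varepsilon_j\le\Lambda_jH$. There are $O(\rho)$ epochs, so the total filler regret is $O(\rho^3MKH)$.

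After an alarm, UCB1 gives agent $j$ expected regret at most
$$\sum_{i:\Delta_{ji}>0}\Big(\frac{8\log T}{\Delta_{ji}}+\big(1+\tfrac{\pi^2}3\big)\Delta_{ji}\Big)=O(\rho H)$$
by [1, Theorem 1].

By (5), the event $\mathcal G\setminus\mathcal E$ thus contributes $O(H)$ to the expected regret. The event $\mathcal G^c$ contributes at most $MT\,\mathbb P(\mathcal G^c)\le1$. ∎

### A.4 A Proof of Theorem 3

Each agent exchanges two messages per live epoch, and receives at most one further message for retirement or an alarm. There are $O(1+\log_bT)$ epochs. This proves the first bound.

Every positive assignment in Step 1 either uses up an agent's rounds or raises $\bar n_i$ to $q_{ji}$. In the second case, no later pair with arm $i$ receives any pulls, because quotas are visited in nonincreasing order. So an epoch has at most $M+K$ positive assignments. Each needs $O(1)$ words, as does each home arm. This proves the bound on words.

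Now suppose $\mathcal G$ holds and $j$ is live. Either $j$ has never advanced, or at least two of its arms have $g_{ji}\le\varepsilon_j$. In both cases $\Delta_j^{\min}\le\frac54\varepsilon_j$, using Lemma 3 in the second. Lemma 4 then gives
$$w_j^k\le\min\big\{N_j,\ 2\Lambda_j/(\Delta_j^{\min})^2\big\}.$$
The $n$th live epoch has at least $b^{n-1}/2$ pulls unless it is truncated. So the number of live epochs is $O(1+\log_b\min\{N_j,\rho K_j/\Delta_j^{\min}\})$. By (5) and the first bound, $\mathcal G^c$ adds $O(1)$ expected messages. ∎

### A.5 A Proof of Theorem 4

Let $n=\max\{1,\lfloor\frac1{16}\log_2K\rfloor\}$ and $B=\lceil B_0\rho2^n\rceil$, where $B_0$ is a large absolute constant. For large $c_0$, the hypotheses give $M\ge B^8$ and $T\ge MB^{8n}$. For $1\le l\le n$, put
$$s_l=MB^{8(l-1)},\qquad u_l=MB^{8l},\qquad\varepsilon_l=B^{3-4l}/M.$$

Label $2^n$ of the arms by strings $a\in\{0,1\}^n$. For a uniformly random string $\sigma$, let
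$$\mu_\sigma(a)=\tfrac12+\sum_l\varepsilon_l\mathbf 1\{a_l=\sigma_l\}.$$
The unlabeled arms have mean $1/4$.

Fix $l$ and drop it from $s_l,u_l,\varepsilon_l$. Call a pull *wrong* unless its arm is labeled and has $a_l=\sigma_l$.

**In the true run, few pulls are wrong.** Fix $\sigma$, and raise the mean of the best arm by $z=1/(B\sqrt{Mu})$. The new instance has $H\le2^n/z+4M$, so its expected regret is at most $B/z+5BM$. Every wrong pull costs at least $\varepsilon$. The expected fraction of wrong pulls up to round $u$ is therefore at most
$$\frac{B^2\sqrt{Mu}+5BM}{\varepsilon Mu}\le\frac2B.$$
By Lemma 1, under $\mu_\sigma$ it is at most $4/B$.

Let the *guess* of agent $j$ be $1$ if more than half of its first $u$ pulls are labeled arms with $a_l=1$, and $0$ otherwise. If the guess differs from $\sigma_l$, at least half of these pulls are wrong. Averaged over agents, this has probability at most $8/B$.

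**In the cut run, the guess is almost uninformative.** In the $(j,s)$-cut run, the guess of $j$ is determined by the seed and at most $Ms+u$ pulls. Flipping $\sigma_l$ changes each mean by at most $\varepsilon$, and
$$(Ms+u)\varepsilon^2=B^{-2}+B^6/M\le2B^{-2}.$$
By Lemma 1, the guess in the cut run differs from the uniform bit $\sigma_l$ with probability at least $1/2-O(1/B)$.

The two guesses agree unless $j$ is touched in $(s,u]$. So the expected number of agents touched in this window is at least $M(1/2-O(1/B))\ge M/4$. The $n$ windows are disjoint. By (2), $\mathbb E[C_T]\ge Mn/8$ for some $\sigma$. ∎

### A.6 A Proof of Theorem 5

Let $*$ be the best arm, $\Delta_i=\mu(*)-\mu(i)$ and $\delta_i=\mu(i)-\mu(h)$. Condition on the history at the start of phase $r$. Each $D_i(k)$ averages $kv$ independent variables in $[-1,1]$ with mean $\delta_i$. Hoeffding's inequality gives
$$\mathbb P(|D_i(k)-\delta_i|\ge x)\le2e^{-kvx^2/2}.\tag{8}$$
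Since $k_0v\ge C_0/\varepsilon_r^2$, the maximal inequality for the corresponding exponential supermartingale gives
$$\mathbb P(\exists k\ge k_0:|D_i(k)-\delta_i|\ge x)\le2e^{-C_0x^2/(2\varepsilon_r^2)}.\tag{9}$$

Call a completed phase *accurate* if $|D_i(m)-\delta_i|\le\varepsilon_r/8$ for every team. Phase $r$ lasts at least $4^r/M$ rounds, so at most $\rho$ phases are completed. By (8), some phase is inaccurate with probability at most $(MKT)^{-2}$. Every run has regret at most $MT$ and uses $O(M\rho)$ messages. Everything after the first inaccurate phase therefore contributes $O(1)$ to both expectations.

Let $J_r$ indicate that phases $1,\dots,r$ are completed and accurate, with $J_0=1$. In an accurate phase with $*\in S$, the thresholds in Algorithm 2 imply three facts:

- The arm $*$ is not removed.
- A regrouping leaves only arms with $\Delta_i<\varepsilon_r$.
- A regrouping after a win removes every arm with $\mu(i)\le\mu(h)$.

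Write $S_r$ and $h_r$ for the surviving set and the reference arm at the start of phase $r$.

**Lemma 5.** Given any history at the start of phase $r$ with $J_{r-1}=1$, every $i\in S_r$ satisfies
$$\mathbb P(i\in S_{r+1},\ J_r=1)\le3\exp\big(-\Delta_i^2/(16\varepsilon_r^2)\big).$$

*Proof.* The bound is trivial if $\Delta_i<4\varepsilon_r$. Otherwise, since $\delta_*-\delta_i=\Delta_i$, either $\delta_i\le-\Delta_i/2$ or $\delta_*\ge\Delta_i/2$. Apply (9) with $x=\Delta_i/4$ to the relevant team. Except with the stated probability, team $i$ loses or team $*$ wins. In an accurate phase, either outcome removes $i$. ∎

**Regret.** If an accurate phase $r$ ends with a regrouping, all remaining gaps are below $\varepsilon_r$. Otherwise $h$ and $m$ are unchanged, and we apply Lemma 5 conditionally on the start of the phase. The functions $xe^{-x^2/16}$ and $x^2e^{-x^2/16}$ are bounded, and $m|S|\le M$. With $m$ the team size in phase $r+1$, we obtain
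$$\mathbb E[J_r\Delta_{h_{r+1}}^2]=O(\varepsilon_r^2),\qquad\mathbb E\Big[J_r\sum_{i\in S_{r+1}}m\Delta_i\Big]=O(M\varepsilon_r).\tag{10}$$

In phase $r+1$, each surviving arm other than the reference is pulled at most $\gamma/\varepsilon_{r+1}^2+m$ times. Because a stage ends when $S$ halves, $M/m\le4|S_{r+1}|$. The reference arm is therefore pulled at most $2Mv\le8\gamma|S_{r+1}|/\varepsilon_{r+1}^2+2M$ times. If it is suboptimal, then $|S_{r+1}|\le2|S_{r+1}\setminus\{*\}|$. So the regret of the phase is at most a constant times
$$\frac\gamma{\varepsilon_r^2}\sum_{i\in S_{r+1}\setminus\{*\}}(\Delta_i+\Delta_{h_{r+1}})+M\Delta_{h_{r+1}}+\sum_{i\in S_{r+1}}m\Delta_i.$$

Multiply by $J_r$ and take expectations. Use Lemma 5 and (10), with Cauchy–Schwarz for the terms $\mathbf 1\{i\in S_{r+1}\}\Delta_{h_{r+1}}$. The result is
$$O\Big(\frac\gamma{\varepsilon_r}\sum_{i\ne*}e^{-\Delta_i^2/(32\varepsilon_r^2)}+M\varepsilon_r\Big).$$
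Since $\sum_r2^re^{-4^r\Delta^2/32}=O(1/\Delta)$, the sum over $r$ is $O(\gamma H+M)$. Phase $1$ has $O(\gamma K+M)$ pulls, and $H\ge K-1$. This proves the regret bound.

**The number of stages.** Call a stage *lucky* if at least half of its initial arms have mean at most $\mu(h)$. Given the past, this has probability at least $1/2$.

While all phases are accurate, a lucky stage that ends leaves at most half of its arms. Indeed, it ends either because $S$ has halved or because of a win. So at most $\log_2K$ lucky stages with $|S|\ge2$ begin while all completed phases are accurate. The expected number of stages that begin in this period is thus $O(\log K)$.

**Communication.** Starting a stage, announcing its wins and losses, and regrouping cost $O(M)$ messages per stage. It remains to count the records collected by captains, each of which costs two messages.

Consider a team in a phase with $|\delta_i|\le\varepsilon_r/2$. By (8), the expected number of records collected from other members is at most
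$$k_0-1+\sum_{k\ge1}2e^{-kv\varepsilon_r^2/8}\le\frac m\rho+\frac{16}{v\varepsilon_r^2}=O(m/\rho).$$
Summing over the teams and the at most $\rho$ completed phases gives $O(M)$ messages in total.

Within a stage, $\delta_i$ is fixed. At most two phases have $\varepsilon_r/2<|\delta_i|<2\varepsilon_r$. In every phase with $|\delta_i|\ge2\varepsilon_r$, inequality (9) shows that the team reports a win or a loss with conditional probability at least $1/2$. A report ends the team or the stage. So each team has $O(1)$ expected phases per stage with $|\delta_i|>\varepsilon_r/2$, each costing $O(m)$ messages. This adds $O(M)$ expected messages per stage.

Altogether $\mathbb E[C_T]=O(M\log K)$. Teams can be taken to be intervals of agent indices, and records can be sent as integer sums. Hence each message has $O(1)$ words. ∎
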